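# Optimal Coverage Certificates and Second-Order Validity for Conformal Full Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction sets for ranks are useful only if one can say how many of them miss. In full ranking this is difficult, because calibration reveals a relative order while coverage concerns positions in the whole pool. Existing bounds on the false coverage proportion (FCP) charge every calibration item for its worst plausible displacement. We introduce Balanced Conformal Ranking (BCR), which adds a correction that cancels these displacements. Under exchangeability alone, BCR gives a finite-sample FCP certificate for all thresholds and prediction sets with marginal coverage at least $1-\alpha$. At every locally regular law its slack is asymptotically optimal, including the constant, even against valid procedures that observe the calibration outcomes. We also sharpen the marginal guarantee for Distribution-informed Conformal Ranking (DCR) and its Monte Carlo version. For rank scores in the Gaussian mechanism, their coverage error is $O(\log n/n)$ on both sides, uniformly in the test size. The previous bound was one-sided and of order $\sqrt{\log n/n}$ for large test pools.

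## 1 Introduction

A ranking model that shortlists candidates or orders search results will misplace some items. Reporting a set of plausible positions for each item shows how large these errors may be. The user then needs a bound on the fraction of sets that are wrong. Any slack in that bound must be paid for with wider sets.

In transductive full ranking, the order of $n$ calibration items is observed, and the targets are the ranks of $m$ test items among all $N=n+m$. The calibration scores depend on the unobserved pooled ranks. TCPR (Fermanian et al., 2025) replaces each score by its maximum over a rank envelope. DCR (Liao et al., 2026a) averages over a reference law for each rank, and MDCR samples from that law.

Our starting point is the analysis of Anonymous (2026), which shows that exchangeability does not make DCR or MDCR valid. Theorem 4.2 of that paper is an FCP certificate obtained by transporting scores over a displacement radius. Its Theorem 4.3 bounds marginal undercoverage through the unobserved score mass within that radius of the threshold. With the recommended radius, $m\gtrsim n$, and a positive score density, both errors have order $\sqrt{\log n/n}$.

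BCR uses two facts that these bounds ignore. Neighboring calibration items are displaced by almost the same amount, and the pool total of any function of the true rank is known. We choose a function whose change under a common displacement offsets the change in the number of misses. Maximizing over all plausible rank vectors then guarantees validity, and at regular laws it costs nothing at first order.

With $\tau=nm/N$, the contributions are these:

- **Validity without a local condition.** BCR gives an observable FCP certificate at confidence $1-\beta$, and a threshold with marginal coverage at least $1-\alpha$, for arbitrary scores (Theorem 4.2).
- **The optimal certificate.** At a regular law, $\sqrt\tau$ times the slack converges to $\mathcal N(z_\beta\sigma,\sigma^2)$ for an explicit $\sigma$. No valid certificate does better at that law (Theorem 4.4). For rank scores and $m\gtrsim n$, the scaled slack of the transport certificate diverges under every tuning. TCPR's linear envelope can lose an arbitrarily large factor.
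- **A squared error rate for DCR and MDCR.** For rank scores and boundary smoothness $\gamma\in(0,1]$, the unmodified algorithms have two-sided coverage error $O((\log n/n)^{(1+\gamma)/2})$ for every $m\ge1$ (Theorem 4.6). The Gaussian mechanism has $\gamma=1$.

## 2 Related Work

**Conformal prediction for ranking.** The closest results are the envelope bound of Fermanian et al. (2025) and the transport bound of Anonymous (2026). We take the setting, scores, and reference law from these papers and from Liao et al. (2026a). Lee & Ren (2026) certify pairwise orderings of test outcomes, and Liao et al. (2026b) control false discoveries in top-$k$ selection. Neither target is the pooled rank studied here.

**False coverage with observed scores.** When calibration scores are observed, the FCP has a universal law (Marques F., 2023), simultaneous bounds (Gazin et al., 2024; Song et al., 2026), and a Gaussian limit with variance $\alpha(1-\alpha)/\tau$ (Gazin, 2024). Features can reduce calibration variance (Einbinder et al., 2024; Pournaderi, 2026; Wang et al., 2026), and our regression term is a control variate of that kind. Here the scores are latent and also depend on the test outcomes.

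**Borrowed tools.** Maximizing over a confidence set for a nuisance parameter follows Berger & Boos (1994). The limit of our correction is the familiar rank term in the influence function of a bivariate rank statistic (Ruymgaart et al., 1972). Finite-sample bounds with asymptotically Gaussian width are developed by Austern & Mackey (2022), and Ye & Austern (2025) give Wasserstein bounds for sampling without replacement. Our lower bound adapts the local Neyman–Pearson argument (van der Vaart, 1998, Chapters 15 and 25) to a random target. The new step in BCR is to use the rank term inside the maximization, where it makes the worst case asymptotically equal to the truth.

## 3 Balanced conformal ranking

The pool is split into calibration and test sets $\mathcal I_c,\mathcal I_t$ of sizes $n,m$. Item $i$ has features $X_i$ in a standard Borel space, a true rank $R_i$, and scores $s_i(1),\dots,s_i(N)$, taken nonnegative without loss of generality. The true ranks form a permutation of $[N]$. We observe all features and scores, and the relative ranks $r_i\in[n]$ of the calibration items. The usual rank-adaptive (RA) and value-adaptive (VA) scores are

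$$s_i^{\rm RA}(j)=|j-\widehat R_i|/N,\qquad s_i^{\rm VA}(j)=|\widehat y_{(j)}-\widehat y_i|,$$

where $\widehat y_i$ is a prediction and $\widehat R_i$ is its pooled rank. Put

$$C_i(t)=\{j:s_i(j)\le t\},\qquad \chi_i(t,j)=\mathbb I\{s_i(j)>t\},\qquad {\rm FCP}(t)=\frac1m\sum_{i\in\mathcal I_t}\chi_i(t,R_i).$$

The marginal coverage of a threshold $T$ is $1-\mathbb E\,{\rm FCP}(T)$. The *slack* of an upper bound is its excess over the realized FCP.

**Assumption 3.1 (Exchangeability).** The array $(X_i,R_i,s_i(\cdot))_{i\le N}$ is exchangeable, and the partition is uniform and independent of it.

With constant features this is exactly the assumption of Anonymous (2026). It makes the sorted calibration ranks $J_1<\dots<J_n$ a uniform $n$-subset of $[N]$. Let $K_r$ be the law of $J_r$, and let $q=\lceil(n+1)(1-\alpha)\rceil/(n+1)$. The DCR threshold $T_D$ is the generalized $q$-quantile of

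$$G(t)=\frac1n\sum_{i\in\mathcal I_c}\sum_jK_{r_i}(j)\,\mathbb I\{s_i(j)\le t\}.$$

For $q<1$, the MDCR threshold $T_M$ is defined in the same way with each $K_{r_i}$ replaced by one independent draw from it.

Fix $\alpha\in(0,1)$ and $\beta\in(0,1/2)$, and write $z_\beta=\Phi^{-1}(1-\beta)$. For BCR, assume $\nu=\min(n,m)\ge4$ and set

$$L=\log\nu,\qquad M=\lceil L^2\rceil,\qquad B=1+2L.$$

Note that $\nu/2\le\tau\le\nu$. Select $n_0=\lfloor\nu^{1/3}\rfloor$ calibration items uniformly as a *pilot*. The other $n_1=n-n_0$ form the *main sample*. Put $N_1=n_1+m$ and $\tau_1=n_1m/N_1$. The symbols $P_0,P_1,P_2,P_c,P_N$ denote averages over the pilot, main sample, test set, calibration set, and pool.

**Admissible rank vectors.** Let

$$\zeta=3\sqrt{\frac{\log(4\nu^3)}{\nu-n_0}},\qquad d=2m\zeta+1,\qquad h=m\zeta(3M^{-1/2}+\zeta)+1.$$

Calibration item $i$ has center $\bar r_i=\lfloor r_iN/n\rfloor$ and belongs to block $k(i)=\lceil r_iM/n\rceil$. Let $\mathcal J$ contain the vectors $\mathbf j\in[N]^{\mathcal I_c}$ for which some integers $x_1,\dots,x_M$ satisfy

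$$|x_k|\le d,\qquad |x_{k+1}-x_k|\le h,\qquad |j_i-\bar r_i-x_{k(i)}|\le h\tag{1}$$

for all $k$ and $i$. A block may thus move by $d$, but its members move together up to $h$. Write $E_i=\{j\in[N]:|j-\bar r_i|\le d+h\}$.

**Proposition 3.2 (Admissibility).** *Under Assumption 3.1, $\mathbf R=(R_i)_{i\in\mathcal I_c}$ lies in $\mathcal J$ with probability at least $1-1/\nu$.*

**Pilot fit.** For a pilot item, let $\tilde v_i$ be its rank within the pilot divided by $n_0$, and let $\tilde j_i=\lceil N\tilde v_i\rceil$. Let $\hat t$ be the $\lceil n_0(1-\alpha)\rceil$th smallest of the scores $s_i(\tilde j_i)$. With $\eta=\nu^{-1/16}$, define for $k=0,\dots,M$

$$\widehat A(k/M)=\frac1\eta P_0\Big[\mathbb I\{k/M<\tilde v_i\le1-\eta\}\big(\chi_i(\hat t,\lceil N(\tilde v_i+\eta)\rceil)-\chi_i(\hat t,\tilde j_i)\big)\Big].\tag{2}$$

This estimates how fast the miss rate changes when all ranks above $Nk/M$ move upward. Clip these values to $[-L,L]$, interpolate linearly, and set $a(j)=(m/N)\widehat A(j/N)$.

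Fix nested partitions of the feature space that generate its Borel $\sigma$-field, the $M$th having at most $M$ cells. For every pool item, let $b_i$ be the mean of $\chi_l(\hat t,\tilde j_l)+a(\tilde j_l)$ over pilot items $l$ in the cell of $X_i$, or zero if there are none. The residual

$$\widehat\varphi_i(j)=\chi_i(\hat t,j)+a(j)-b_i$$

satisfies $|\widehat\varphi_i(j)|\le B$.

**The certificate.** For a candidate rank vector, estimate the FCP by

$$\Theta_t(\mathbf j)=P_1[\chi_i(t,j_i)+a(j_i)-b_i]+P_2b_i-\frac1m\Big(\sum_{l=1}^Na(l)-\sum_{i\in\mathcal I_c}a(j_i)\Big).\tag{3}$$

At $\mathbf j=\mathbf R$, the subtracted term equals $P_2a(R_i)$. Let $w(t)$ be the fraction of main-sample items with $\chi_i(t,j)\ne\chi_i(\hat t,j)$ for some $j\in E_i$. Define

$$\iota(t)=\zeta\big(2\sqrt{w(t)}+\zeta\big),\qquad \Gamma(t)=\max_{\mathbf j\in\mathcal J}\Theta_t(\mathbf j)+\iota(t),$$

$$\widehat\sigma^2=\frac{N_1}{N_1-1}\Big(P_1\max_{j\in E_i}\widehat\varphi_i(j)^2+B^2\sqrt{\frac L{2n_1}}\Big).$$

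With $\beta'=\beta(1-\nu^{-1/4})-3/\nu$, the certificate is

$$U(t)=\Gamma(t)+\frac{z_{\beta'}\widehat\sigma}{\sqrt{\tau_1}}+\frac{4B\nu^{1/4}}{\beta\tau_1}.\tag{4}$$

If $\beta'\le0$, set $U\equiv1$.

> **Algorithm 1: Balanced Conformal Ranking**
>
> 1. Draw the pilot and compute $\hat t$, $a$, and $(b_i)$.
> 2. Compute the right-continuous step functions $\Gamma$ and $U$.
> 3. For FCP control, return the sets $C_i(T_F)$, where $T_F=\min\{t\ge0:U(t)\le\alpha\}$.
> 4. For marginal coverage, return the sets $C_i(T_C)$, where $T_C=\min\{t\ge0:\Gamma(t)\le\alpha'\}$ and $\alpha'=\alpha-2/\nu-B^2/(\alpha\tau_1)$.
>
> An empty minimum is $+\infty$. Also set $T_C=+\infty$ if $\alpha'<\alpha/2$.

**Computation.** Given the block shifts, (3) separates over items, and (1) couples only adjacent shifts. Dynamic programming therefore evaluates $\Gamma(t)$ in $O(ndh)$ operations.

## 4 Statistical guarantees and their optimality

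### 4.1 From admissible ranks to coverage

Let

$$\Xi=(P_2-P_1)\widehat\varphi_i(R_i),\qquad \Lambda(t)=\max_{\mathcal J}\Theta_t-\min_{\mathcal J}\Theta_t+2\iota(t).$$

The variable $\Xi$ is latent but does not depend on $t$. The gap $\Lambda(t)$ is observable.

**Proposition 4.1 (Pathwise comparison).** *Under Assumption 3.1, $\mathbb E\Xi=0$ and $\mathbb E\Xi^2\le2B^2/\tau_1$. With probability at least $1-2/\nu$, $\mathbf R\in\mathcal J$ and*

$$0\le\Gamma(t)+\Xi-{\rm FCP}(t)\le\Lambda(t)\qquad\text{for all }t\in[0,\infty].\tag{5}$$

### 4.2 Validity under exchangeability alone

A tail bound for $\Xi$ turns (5) into a certificate, and its zero mean gives marginal coverage.

**Theorem 4.2 (Finite-sample validity).** *Under Assumption 3.1:*

*(a) $\Pr\{{\rm FCP}(t)\le U(t)\text{ for all }t\}\ge1-\beta$. In particular, $\Pr\{{\rm FCP}(T_F)>\alpha\}\le\beta$.*

*(b) Any random threshold $T$, including $T_D$ and $T_M$, has marginal coverage at least $1-\mathbb E[\Gamma(T)_+]-(4B+2)/\nu$.*

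*(c) The threshold $T_C$ has marginal coverage at least $1-\alpha$.*

No score modulus or local mass condition is needed, and a poor pilot fit does not affect validity.

### 4.3 Optimality at regular laws

**Assumption 4.3 (Regular law).** The pairs $(X_i,V_i)$ are iid from a fixed law $P$, with $V_i$ uniform on $[0,1]$ and $R_i$ the rank of $V_i$. The scores are permutation-equivariant functions of the pool's features. There are constants $C$ and $\gamma\in(0,1]$, a point $t_\alpha>0$, and a neighborhood of $t_\alpha$ on which the following hold.

*(R1) Interval sets.* We have $C_i(t)=\{j\in[N]:e_i^-(t)\le j/N\le e_i^+(t)\}$, with real endpoints $e_i^-\le e_i^+$ determined by the features. There are functions $e^-(x,t)<e^+(x,t)$, $C$-Lipschitz in $t$, such that with probability $1-O(1/N)$, for all $i,t,t'$,

$$|e_i^\pm(t)-e^\pm(X_i,t)|\le N^{-1/3},\qquad |e_i^\pm(t)-e_i^\pm(t')|\le C(|t-t'|+N^{-3/4}).$$

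*(R2) Identified threshold.* The miss probability $\pi(t)=P\{V\notin[e^-(X,t),e^+(X,t)]\}$ is nonincreasing, $\pi(t_\alpha)=\alpha$, and $|\pi(t)-\alpha|\ge|t-t_\alpha|/C$.

*(R3) Boundary smoothness.* The variables $e^\pm(X)=e^\pm(X,t_\alpha)$ have densities at most $C$. Given $X$, the variable $V$ has a density $p(\cdot\mid X)$, zero outside $[0,1]$ and at most $C$ within distance $1/C$ of $e^\pm(X)$. Writing $p^\pm(X)=p(e^\pm(X)\mid X)$, the modulus

$$\omega_\rho(X)=\max_\pm\sup_{|y|\le\rho}|p(e^\pm(X)+y\mid X)-p^\pm(X)|$$

satisfies $\mathbb E\omega_\rho(X)\le C\rho^\gamma$ for small $\rho$.

Here $V$ is the population percentile of the outcome after tie breaking. BCR uses none of these constants. Define $\psi=\mathbb I\{V\notin[e^-(X),e^+(X)]\}$ and

$$A(v)=\mathbb E\big[p^+(X)\mathbb I\{e^+(X)>v\}-p^-(X)\mathbb I\{e^-(X)>v\}\big].$$

For a limiting test fraction $\lambda$, put

$$b(X)=\mathbb E[\psi+\lambda A(V)\mid X],\qquad \varphi=\psi+\lambda A(V)-b(X),\qquad \sigma^2=\mathbb E\varphi^2.\tag{6}$$

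Call a sequence of thresholds $T$ *localized* if $\Pr\{|T-t_\alpha|\le\nu^{-c}\}\to1$ for some $c>0$.

**Theorem 4.4 (Optimal FCP certificate).** *Suppose Assumption 4.3 holds, $\nu\to\infty$, and $m/N\to\lambda\in[0,1]$. Then $\sigma>0$ and the following hold.*

*(a) Attainment. The thresholds $T_D,T_M,T_F,T_C$ are localized. For every localized $T$,*

$$\sqrt\tau\{U(T)-{\rm FCP}(T)\}\Rightarrow\mathcal N(z_\beta\sigma,\sigma^2).\tag{7}$$

*The variable $\sqrt\tau\{\alpha-{\rm FCP}(T_F)\}$ has the same limit. Moreover, $\sqrt\tau\{{\rm FCP}(T_C)-\alpha\}\Rightarrow\mathcal N(0,\sigma^2)$, and $T_C$ has marginal coverage $1-\alpha+o(\tau^{-1/2})$.*

*(b) Lower bound. Let $U'$ and $T$ be functions of all features, the calibration values $(V_i)_{i\in\mathcal I_c}$, and independent randomness. Suppose $\Pr\{{\rm FCP}(T)>U'\}\le\beta$ under every iid law with continuous $V$, using the same score rule. If $T$ is localized under $P$, or if $U'\equiv\alpha$, then under $P$, for every $x>0$,*

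$$\limsup\Pr\big\{\sqrt\tau\,(U'-{\rm FCP}(T))\le x\big\}\le\Phi(x/\sigma-z_\beta).\tag{8}$$

By (7), BCR attains (8) for every $x>0$. The comparison holds at each regular law separately. A competitor may be designed for that law and need only be valid at its own threshold. The case $U'\equiv\alpha$ says that no threshold rule with valid FCP control gets closer to the target than $T_F$.

### 4.4 DCR and MDCR are second-order accurate

**Assumption 4.5 (Smooth RA boundary).** The score is RA. The pairs $(W_i,V_i)$ are iid with uniform marginals and density $g$, extended by zero outside the unit square. Their coordinatewise ranks are $\widehat R_i$ and $R_i$. The function $\pi(t)=\Pr\{|W-V|>t\}$ satisfies (R2) at some $t_\alpha\in(0,1)$, and $g$ is bounded near the lines $|w-v|=t_\alpha$. For both signs, some $\gamma\in(0,1]$, and small $\rho$,

$$\int_0^1{\rm osc}_\rho\,g(w,w\pm t_\alpha)\,dw\le C\rho^\gamma,\tag{9}$$

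where ${\rm osc}_\rho\,g(z)$ is the oscillation of $g$ on the square of half-side $\rho$ centered at $z$.

This implies Assumption 4.3 with $X=W$ and $e_i^\pm(t)=\widehat R_i/N\pm t$.

**Theorem 4.6 (Two-sided marginal error).** *Under Assumption 4.5 there is a constant $C'$, depending only on the law and $\alpha$, such that for all $n\ge2$, all $m\ge1$, and $T\in\{T_D,T_M\}$,*

$$|\mathbb E\,{\rm FCP}(T)-\alpha|\le C'(\log n/n)^{(1+\gamma)/2}.$$

For $\gamma=1$ this is the square of the earlier rate. Both algorithms depend on $\alpha$ only through $q$, so no bound that is uniform over an interval of levels can be $o(1/n)$.

### 4.5 Comparison with transport and envelope certificates

For RA and a deterministic radius $d_0$, the certificate of Anonymous (2026) is

$$U_{\rm tr}(t)=\min\{1,\ 1-G(t-d_0/N)+\kappa+e_0\}.$$

Here $e_0\ge0$ accounts for sampling error. The deterministic number $\kappa$ bounds the defect $n^{-1}\sum_rK_r\{j:|j-J_r|>d_0\}$ with a prescribed positive probability.

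An envelope certificate $U_{\rm env}(t)$ is a nonnegative sampling term plus the fraction of calibration items whose largest score over the envelope exceeds $t$. TCPR's FCP bound is at least this large at its own threshold. A linear envelope contains every $j\in[N]$ within $c_0m/\sqrt\tau$ of $r_iN/n$, where $c_0>0$ depends on the confidence level and not on the law.

**Proposition 4.7 (Cost of the earlier certificates).** *In the setting of Theorem 4.4, put $\sigma_D^2={\rm Var}(\psi+\lambda A(V))\ge\sigma^2$ and $f=\mathbb E[p^+(X)+p^-(X)]>0$. Then $\sqrt\tau\{{\rm FCP}(T_D)-\alpha\}\Rightarrow\mathcal N(0,\sigma_D^2)$. Under Assumption 4.5 with $\lambda>0$:*

*(a) For every choice of $(d_0,\kappa,e_0)$, $\sqrt\tau\{U_{\rm tr}(T_D)-{\rm FCP}(T_D)\}\to\infty$ in probability.*

*(b) For a linear envelope and localized $T$, $\sqrt\tau\{U_{\rm env}(T)-{\rm FCP}(T)\}$ is bounded below by a variable converging in law to $\mathcal N(c_0\lambda f,\sigma_D^2)$.*

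## 5 Worked examples

Appendix B verifies the statements in this section.

**The Gaussian mechanism has the fastest rate.** Let $Y=X+\sigma_0\epsilon$ with independent standard normal $X,\epsilon$ and fixed $\sigma_0>0$, and predict by $X$. This is the example analyzed in Anonymous (2026). With RA it satisfies Assumption 4.5 with $\gamma=1$ at every level. DCR and MDCR therefore have coverage $1-\alpha+O(\log n/n)$, and BCR certifies their FCP optimally.

**Value scores are also covered.** Suppose the prediction $X$ has a density bounded above and away from zero on a compact interval, and $p(v\mid x)$ is positive and Lipschitz on the closed rectangle. Then VA satisfies Assumption 4.3.

**The gain over linear envelopes is unbounded.** Divide $[0,1]$ into $H$ equal strata. Let $W,V$ be independent and uniform within a common uniformly chosen stratum, so that larger $H$ means a better ranker. For RA and $\alpha\le1/4$,

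$$f=2H\sqrt\alpha,\qquad \sigma^2=\alpha(1-\alpha)-\{2-(1-\lambda)^2\}\big(\tfrac23\alpha^{3/2}-\alpha^2\big).\tag{10}$$

The envelope slack grows linearly in $H$, while the BCR slack does not depend on $H$. For $\alpha=0.1$, $\beta=0.05$, and $n=m$, the limits are as follows.

| Certificate | Center of the limit of $\sqrt\tau\times$ slack |
|---|---|
| Transport, any tuning | $+\infty$ |
| Linear envelope | at least $0.31\,c_0H$ |
| Standard split conformal with true calibration scores | $0.49$ |
| BCR | $0.44$ |

The third row is $z_\beta\sqrt{\alpha(1-\alpha)}$. BCR improves on it because standard calibration uses neither the test features nor the fact that the ranks form a permutation.

## 6 Conclusion

Finite-sample validity in full ranking does not require a first-order charge for worst-case rank displacement. BCR is valid for every exchangeable array and has the smallest attainable slack at every regular law. A related cancellation, in expectation, makes DCR and MDCR much more accurate than the transport bound indicates.

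**Limitations.** Optimality is asymptotic, and we report no experiments. The constants in Section 3 were chosen for short proofs and are very conservative: with $\beta=0.05$, (4) exceeds one at $n=m=500$. An envelope certificate can be used below any fixed sample size without changing the asymptotic results. Assumptions 4.3 and 4.5 are stronger than a local mass condition. Theorem 4.6 concerns RA only, and our conditions do not cover VA in the Gaussian mechanism.

## A Proofs

We use Bernstein's inequality, Hoeffding's inequality with and without replacement (Hoeffding, 1963), and the DKW inequality (Massart, 1990). The partition into pilot, main, and test groups is independent of the pool, so we may condition on either.

### A.1 Uniform interleaving

**Lemma A.1.** *Interleave uniformly two groups of sizes at least $\nu_1=\nu-n_0$. With probability at least $1-1/\nu$, the fractions $x,y$ of the two groups in every run of consecutive positions satisfy $|\sqrt x-\sqrt y|\le\zeta$. Hence*

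$$|x-y|\le\min\{2\zeta,\ \zeta(2\sqrt x+\zeta)\}.$$

*Proof.* Generate the order by iid uniform variables, and put $u=\zeta/3$. Bernoulli relative entropy satisfies ${\rm KL}(x\|p)\ge(\sqrt x-\sqrt p)^2$. By Chernoff's bound, the fraction $x(I)$ of either group in a fixed interval $I$ obeys

$$\Pr\{|\sqrt{x(I)}-\sqrt{|I|}|>u\}\le2e^{-\nu_1u^2}=\frac1{2\nu^3}.$$

Take a union bound over both groups and the at most $\nu^2$ intervals with endpoints on the grid of mesh $1/\nu_1$. Every interval lies between two grid intervals, the inner one possibly empty, whose lengths differ by at most $2/\nu_1$. Thus $|\sqrt x-\sqrt y|\le2u+\sqrt{2/\nu_1}\le3u$. ∎

The same argument gives the one-sample bound $|\sqrt{x(I)}-\sqrt{|I|}|\le\zeta$ for all intervals $I$.

*Proof of Proposition 3.2.* Put $J_0=0$. For $r<r'$, the run $(J_r,J_{r'}]$ has calibration fraction $x=(r'-r)/n$. If $y$ is its test fraction, then

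$$(J_{r'}-r'N/n)-(J_r-rN/n)=m(y-x).$$

Since $M\le n$, each block has between $1$ and $2n/M$ members. Let $x_k=J_r-\lfloor rN/n\rfloor$ at the first index $r$ of block $k$. Lemma A.1 for the run starting at zero gives $|x_k|\le d$. For runs with $x\le2/M$ it gives the other two inequalities in (1). Rounding costs at most one in each case. ∎

*Proof of Proposition 4.1.* Condition on the pool and the pilot set. This fixes $\hat t$, $a$, and all $b_i$, and leaves the main/test partition uniform. Therefore $\Xi$ has conditional mean zero and variance $S^2/\tau_1$. Here $S^2$ is the variance, with denominator $N_1-1$, of the nonpilot values $\widehat\varphi_i(R_i)$. In particular $S^2\le2B^2$. By (3),

$${\rm FCP}(t)=\Theta_t(\mathbf R)+\Xi+(P_2-P_1)[\chi_i(t,R_i)-\chi_i(\hat t,R_i)].\tag{11}$$

Order the nonpilot items by true score, breaking ties by index. The last bracket is, up to sign, the indicator of a run in this order. If $\mathbf R\in\mathcal J$, the main-sample fraction of this run is at most $w(t)$. Lemma A.1 then bounds the last term in absolute value by $\iota(t)$, for all $t$. Together with Proposition 3.2, this proves (5). ∎

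### A.2 Finite-sample validity

**Lemma A.2.** *Given the pool and the pilot, the 1-Wasserstein distance between $\Xi$ and $\mathcal N(0,S^2/\tau_1)$ is at most $4B/\tau_1$.*

*Proof.* We use Stein's exchangeable-pair argument and may assume $S>0$. Let $\xi_i$ be the centered nonpilot values, so that $|\xi_i|\le2B$ and $|\xi_i-\xi_l|\le2B$. Put $Y=\sum_{i\in\mathcal I_t}\xi_i=\tau_1\Xi$, which has variance $\tau_1S^2$.

Swap a uniform test item with a uniform main item, and call the change in $Y$ by $D$. If $\mathcal F$ denotes the partition, then $\mathbb E[D\mid\mathcal F]=-Y/\tau_1$ and $\mathbb ED^2=2S^2$. Exchangeability gives

$$\mathbb E[YF(Y)]=\tfrac{\tau_1}2\,\mathbb E[D\{F(Y+D)-F(Y)\}].$$

For a 1-Lipschitz test function, the solution of the standard normal Stein equation has first derivative bounded by $1$ and second derivative bounded by $2$ (Chen et al., 2011, Lemma 2.4). Rescaling and Taylor expansion bound the distance between $Y$ and $\mathcal N(0,\tau_1S^2)$ by

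$$\frac{\sqrt{\tau_1}}{2S}\,\mathbb E\big|\mathbb E[D^2\mid\mathcal F]-\mathbb ED^2\big|+\frac{\mathbb E|D|^3}{2S^2}.$$

The second term is at most $2B$. For the first, write

$$\mathbb E[D^2\mid\mathcal F]=(P_1\xi^2+P_2\xi^2)+\frac{2Y^2}{n_1m}.$$

The term in parentheses is a constant plus $(1/m-1/n_1)\sum_{\mathcal I_t}\xi_i^2$, so its standard deviation is at most $2BS/\sqrt{\tau_1}$. The remaining term is nonnegative with mean $2S^2/N_1$. The first term is therefore at most $B+2S\sqrt{\tau_1}/N_1\le2B$, using $S^2\le2B^2$ and $\tau_1\le N_1/4$. Divide by $\tau_1$. ∎

*Proof of Theorem 4.2.* (a) Assume $\beta'>0$. Couple $\Xi$ optimally with the normal variable in Lemma A.2 and apply Markov's inequality. This gives

$$\Pr\Big\{\Xi>\frac{z_{\beta'}S}{\sqrt{\tau_1}}+\frac{4B\nu^{1/4}}{\beta\tau_1}\Big\}\le\beta'+\beta\nu^{-1/4}.$$

By Hoeffding's inequality, the nonpilot mean of $\widehat\varphi_i(R_i)^2$ exceeds its main-sample mean by more than $B^2\sqrt{L/(2n_1)}$ with probability at most $1/\nu$. Outside that event, $\mathbf R\in\mathcal J$ implies $S\le\widehat\sigma$. Since $z_{\beta'}>0$, (5) proves the claim with total failure probability $\beta'+\beta\nu^{-1/4}+3/\nu=\beta$.

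(b) On the event in (5), ${\rm FCP}(T)\le\Gamma(T)_++\Xi$. Off that event, the inequality fails by at most $1+2B$. Take expectations.

(c) Assume $\alpha'\ge\alpha/2$. On the same event, including when $T_C=\infty$,

$${\rm FCP}(T_C)\le(\alpha'+\Xi)_+\le\frac{(2\alpha'+\Xi)^2}{4\alpha'}.$$

Hence $\mathbb E\,{\rm FCP}(T_C)\le2/\nu+\alpha'+B^2/(2\alpha'\tau_1)\le\alpha$. ∎

### A.3 Localization and the pilot fit

Sections A.3–A.6 use Assumption 4.3 and take $\nu$ large. Constants $C$ may change between lines. "With high probability" (whp) means with probability $1-O(1/\nu)$. We write $Y\simeq Y'$ if whp $|Y-Y'|$ is at most a deterministic $o(\nu^{-1/2})$, uniformly in the stated variables. Put

$$\varepsilon=\sqrt{L/\nu},\qquad \varepsilon'=\varepsilon/\sqrt M=o(\nu^{-1/2}),\qquad I_k=((k-1)/M,k/M].$$

**Nondegeneracy.** By (R3), $A$ is bounded and Lipschitz. Also

$$|\pi(t)-\alpha|\le C|t-t_\alpha|\{f+\mathbb E\omega_{C|t-t_\alpha|}(X)\},$$

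so (R2) forces $f>0$. Since $\omega_\rho(X)\downarrow0$ almost surely, with positive probability the conditional density is positive on both sides of an endpoint. There $\psi$ jumps while $A$ is continuous. Thus $\psi+\lambda A(V)$ is not a function of $X$, and $\sigma>0$.

**Geometry of admissible vectors.** Whp $\mathbf R\in\mathcal J$ and the one-sample bound after Lemma A.1 holds for the pool, the calibration set, and the main sample. On this event, for every $\mathbf j\in\mathcal J$, the displacements $y_i=j_i/N-V_i$ satisfy

$$|y_i|\le C\varepsilon,\qquad |y_i-y_l|\le C\varepsilon'\quad\text{if }V_i,V_l\text{ lie in the same }I_k.\tag{12}$$

To see this, write $y_i=(j_i-R_i)/N+(R_i/N-V_i)$. The one-sample bound gives both estimates for the second term. Each $I_k$ contains at most $2n/M$ calibration items, which lie in at most three consecutive blocks. So (1) gives both estimates for the first term.

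**Localization.** Let $t_\pm=t_\alpha\pm\nu^{-1/8}$, and let $P_*$ be the average over any of our groups. Whp, simultaneously for all ranks with $\max_i|j_i/N-V_i|\le\nu^{-1/7}$,

$$P_*\chi_i(t_-,j_i)\ge\alpha+\nu^{-1/8}/C,\qquad P_*\chi_i(t_+,j_i)\le\alpha-\nu^{-1/8}/C.\tag{13}$$

Indeed, $\chi_i(t_\pm,j_i)$ equals the indicator defining $\pi(t_\pm)$ unless $V_i$ is within $2\nu^{-1/7}$ of an endpoint. That event has probability $O(\nu^{-1/7})$. Every group has at least $n_0$ items, so Hoeffding's inequality gives $P_*\chi_i(t_\pm,j_i)=\pi(t_\pm)+O(\nu^{-1/7})$. Now apply (R2).

By DKW, (13) applies to the true test ranks and to the pilot ranks $\tilde j_i$. In particular $\hat t\in[t_-,t_+]$ whp. For an independent uniform subset $J'$,

$$1-G(t)=\mathbb E_{J'}P_c\chi_i(t,J'_{r_i}),\tag{14}$$

and $(J'_{r_i})\in\mathcal J$ with probability at least $1-1/\nu$. Thus $T_D\in[t_-,t_+]$ whp. So is $T_M$, since its empirical CDF is whp within $\nu^{-1/7}$ of $G$ at $t_\pm$.

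**Lemma A.3 (Pilot accuracy).** *Whp*

$$\max_k|\widehat A(k/M)-A(k/M)|\le C\nu^{-\gamma/16},\tag{15}$$

*so that $\widehat A$ is bounded, $C$-Lipschitz, and uniformly within $o(1)$ of $A$. Moreover, $\widehat\sigma\to\sigma$ in probability and*

$$\Xi=(P_2-P_1)\varphi+o_P(\nu^{-1/2}).\tag{16}$$

*Proof.* Compare the summand in (2) with

$$\mathbb I\{k/M<V_i\le1-\eta\}\big(\mathbb I\{e^+(X_i)-\eta<V_i\le e^+(X_i)\}-\mathbb I\{e^-(X_i)-\eta\le V_i<e^-(X_i)\}\big).$$

Whp they agree unless $V_i$ is within $C\nu^{-1/8}$ of $k/M$, $1-\eta$, $e^\pm(X_i)$, or $e^\pm(X_i)-\eta$. This exception has probability $O(\nu^{-1/8})$. By (R3), the displayed variable has mean $\eta A(k/M)+O(\eta^{1+\gamma})$. Hoeffding's inequality and a union bound over $k$ give an error $O(\nu^{-1/8}/\eta+\eta^\gamma)$, which is (15). Clipping is then inactive. The Lipschitz bound follows from $M\nu^{-\gamma/16}\to0$.

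Let $Y_i=\psi_i+\lambda A(V_i)$, and let $b^M(X_i)$ be its conditional mean given the feature cell. The pilot responses $\widetilde Y_i=\chi_i(\hat t,\tilde j_i)+a(\tilde j_i)$ are bounded whp, and $P_0|\widetilde Y-Y|\to0$ in probability by the same comparison. We have

$$P_0|b_i-b^M(X_i)|\le P_0|\widetilde Y-Y|+\sum_{\rm cells}\big|P_0[(Y-b^M)\mathbb I_{\rm cell}]\big|.$$

The sum has expectation $O(\sqrt{M/n_0})$, as does $\sum_{\rm cells}|P_0\mathbb I_{\rm cell}-P_N\mathbb I_{\rm cell}|$. Since $b_i-b^M(X_i)$ is bounded whp and constant on cells, its mean absolute value over the pool also tends to zero. Martingale convergence gives $b^M\to b$ in $L^1$. Hence $P_N|b_i-b(X_i)|\to0$ in probability.

For fixed small $\rho>0$, with probability tending to one, all $i,j$ with $|j/N-V_i|\le\rho/2$ satisfy

$$|\widehat\varphi_i(j)-\varphi_i|\le\mathbb I\{\min_\pm|V_i-e^\pm(X_i)|\le\rho\}+C\rho+|b_i-b(X_i)|.\tag{17}$$

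The indicator has mean $O(\rho)$. Letting $\rho\downarrow0$ shows that $P_1\max_{j\in E_i}(\widehat\varphi_i(j)-\varphi_i)^2$ and $P_N(\widehat\varphi_i(R_i)-\varphi_i)^2$ tend to zero in probability. The first gives $\widehat\sigma\to\sigma$. The second gives (16), by Chebyshev's inequality conditional on the pool and the pilot. ∎

### A.4 Cancellation and attainment

Fix $c\in(0,1/9]$ and let $\mathcal T=[t_\alpha-\nu^{-c},t_\alpha+\nu^{-c}]$. Put

$$\Psi(t)=P_1\big[\mathbb I\{V_i>e_i^+(t)\}+\mathbb I\{V_i\le e_i^-(t)\}\big].$$

**Lemma A.4 (Cancellation).** *Uniformly over $t\in\mathcal T$ and $\mathbf j\in\mathcal J$,*

$$P_1[\chi_i(t,j_i)+\widehat A(j_i/N)]\simeq\Psi(t)+P_1\widehat A(V_i),\tag{18}$$

*and $\Lambda(t)\simeq0$. For $t,t'\in\mathcal T$ with $|t-t'|\le\nu^{-3/4}$, also $\Psi(t)\simeq\Psi(t')$ and $\Gamma(t)\simeq\Gamma(t')$ uniformly.*

*Proof.* **Step 1: shifting one cell.** Define $\mu_k^\pm=\mathbb E[p^\pm(X)\mathbb I\{e^\pm(X)\in I_k\}]$, which is at most $C/M$, and

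$$D_k^\pm(t,y)=P_1\Big[\mathbb I\{V_i\in I_k\}\big(\mathbb I\{V_i+y>e_i^\pm(t)\}-\mathbb I\{V_i>e_i^\pm(t)\}\big)\Big].$$

For any fixed $C_1$, we claim that whp, uniformly over $k$, $t\in\mathcal T$, and $|y|\le C_1\varepsilon$,

$$D_k^\pm(t,y)=y\mu_k^\pm+O(\nu^{-1/2-c\gamma/2}).\tag{19}$$

Condition on features satisfying (R1). The summands are independent and bounded by one. Their variances are $O(\varepsilon)$, and their means are the oriented integrals

$$\int_{e_i^\pm(t)-y}^{e_i^\pm(t)}\mathbb I\{v\in I_k\}\,p(v\mid X_i)\,dv.$$

The range of integration lies within $\rho=C\nu^{-c}$ of $e^\pm(X_i)$. So the integral differs from $y\,p^\pm(X_i)\mathbb I\{e^\pm(X_i)\in I_k\}$ by at most

$$|y|\big(\omega_\rho(X_i)+C\,\mathbb I\{{\rm dist}(e^\pm(X_i),\partial I_k)\le\rho\}\big).$$

Apply Hoeffding's inequality and (R3) to these $O(M)$ bounded functions of the features. Whp the conditional mean of $D_k^\pm(t,y)$ is $y\mu_k^\pm+O(\varepsilon\nu^{-c\gamma})$ for all $k,t,y$.

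On a grid of mesh $\nu^{-3/4}$ in $(t,y)$, Bernstein's inequality and a union bound show that whp all deviations from these means are $O(\sqrt{\varepsilon L/\nu}+L/\nu)=O(\nu^{-2/3})$. If $t'$ is a grid point adjacent to $t$, (R1) gives, with $\delta=C\nu^{-3/4}$,

$$D_k^\pm(t',y-\delta)-D_k^\pm(t',\delta)\le D_k^\pm(t,y)\le D_k^\pm(t',y+\delta)-D_k^\pm(t',-\delta).$$

Monotonicity in $y$ lets us round the shifts to the grid. This proves (19).

**Step 2: adding the correction.** Given $\mathbf j\in\mathcal J$, let $\bar y_k$ be the displacement of one main-sample item in $I_k$. By (12), all displacements in that cell lie between $\bar y_k-C\varepsilon'$ and $\bar y_k+C\varepsilon'$. Enlarging $C$ makes these bounds strict, which handles equality at an endpoint. We have $\mu_k^+-\mu_k^-=A(\frac{k-1}M)-A(\frac kM)$. Monotonicity and (19) therefore give

$$P_1\chi_i(t,j_i)=\Psi(t)-\sum_k\bar y_k\big\{A(\tfrac kM)-A(\tfrac{k-1}M)\big\}+O(\varepsilon'+M\nu^{-1/2-c\gamma/2}).$$

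The function $\widehat A$ is $C$-Lipschitz and linear on each cell. A fraction $O(M\varepsilon)$ of the items lie within $C\varepsilon$ of a knot, and each cell has main-sample mass $1/M+O(\varepsilon)$. Hence

$$P_1\widehat A(j_i/N)=P_1\widehat A(V_i)+\sum_k\bar y_k\big\{\widehat A(\tfrac kM)-\widehat A(\tfrac{k-1}M)\big\}+O(\varepsilon'+M\varepsilon^2).$$

By (15), the two sums cancel up to $O(\varepsilon M\nu^{-\gamma/16})$. Every error is $o(\nu^{-1/2})$, which proves (18).

**Step 3: the remaining claims.** The part of (3) that depends on $(t,\mathbf j)$ is

$$P_1\chi_i(t,j_i)+\tfrac mNP_1\widehat A(j_i/N)+\tfrac nNP_c\widehat A(j_i/N).$$

For functions bounded by $B$, the averages $P_c$ and $P_1$ differ by at most $2Bn_0/n=o(\nu^{-1/2})$. Thus $\Theta_t(\mathbf j)\simeq\Psi(t)$ plus a term free of $t$ and $\mathbf j$.

An item counted by $w(t)$ has $V_i$ within $C\nu^{-c}$ of $e^+(X_i)$ or $e^-(X_i)$. So whp $\sup_{\mathcal T}w=O(\nu^{-c})$, which gives $\iota(t)\simeq0$ and $\Lambda(t)\simeq0$. Finally, (R1) and (19) with $y=\pm\delta$ give $\Psi(t)\simeq\Psi(t')$, and therefore $\Gamma(t)\simeq\Gamma(t')$. ∎

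*Proof of Theorem 4.4(a).* By (5) and Lemma A.4,

$${\rm FCP}(t)\simeq\Gamma(t)+\Xi\qquad\text{uniformly on }\mathcal T.\tag{20}$$

For small $c$, a localized threshold lies in $\mathcal T$ with probability tending to one. Lemma A.3 and the central limit theorem give $\sqrt\tau\,\Xi\Rightarrow\mathcal N(0,\sigma^2)$. They also give $\sqrt\tau(U-\Gamma)\to z_\beta\sigma$ in probability. This proves (7).

Both $T_F$ and $T_C$ have the form $T=\min\{t:\Gamma(t)\le\alpha''\}$ with $|\alpha''-\alpha|\le\nu^{-1/3}$. Hoeffding's inequality gives $|\Xi|\le\nu^{-1/3}$ whp. By (13) and (20), $\Gamma(t_+)<\alpha''$, so $T\le t_+$. By (5) and (13), ${\rm FCP}(T)\le\alpha+2\nu^{-1/3}<{\rm FCP}(t_-)$, so $T>t_-$.

Now $\Gamma(T)\le\alpha''<\Gamma(T-\nu^{-3/4})$, and Lemma A.4 yields $\Gamma(T)\simeq\alpha''$. Thus $U(T_F)\simeq\alpha$ and ${\rm FCP}(T_C)\simeq\alpha+\Xi$, which give the two remaining limits. The exceptional event contributes $O(B/\nu)$ to $\mathbb E[{\rm FCP}(T_C)-\alpha-\Xi]$. Since $\mathbb E\Xi=0$, the coverage statement follows. ∎

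### A.5 The lower bound

*Proof of Theorem 4.4(b).* First suppose $T$ is localized. Let $\mathcal O$ consist of the partition, all features, the calibration values $V_i$, the pilot choice, and the competitor's randomness. Then $T$, $U'$, $\Gamma$, and $\Lambda$ are $\mathcal O$-measurable.

**Step 1: an alternative law.** Fix $x'>x$, put $\theta=x'\sqrt\lambda/\sigma^2$, and let

$$dQ=(1+\theta\varphi/\sqrt n)\,dP.$$

Since $\varphi$ is bounded and $\mathbb E[\varphi\mid X]=0$, this is a probability law for large $n$, with the same feature marginal as $P$. Put $Z_n=\sqrt n\,P_c\varphi$. The log likelihood ratio of $\mathcal O$ is $\theta Z_n-\theta^2\sigma^2/2+o_P(1)$. Hence the laws of $\mathcal O$ under $Q$ and $P$ are contiguous.

**Step 2: a common expansion.** Proposition 4.1 holds under $Q$. The bound on $\Lambda$, the localization of $T$, and the accuracy of the pilot fit are $\mathcal O$-measurable events, so they transfer to $Q$ by contiguity.

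Under $Q$ we still have $\max_i|R_i/N-V_i|\to0$, because the CDF of $V$ is within $O(n^{-1/2})$ of uniform. The indicator in (17) still has mean $O(\rho)$. So the proof of (16) applies under $Q$ as well. Under both laws,

$$\sqrt\tau\{U'-{\rm FCP}(T)\}=u_n-Y_n+o_P(1),$$

where $u_n=\sqrt\tau\{U'-\Gamma(T)+P_1\varphi\}$ is $\mathcal O$-measurable and $Y_n=\sqrt\tau P_2\varphi$.

Given $\mathcal O$, the summands of $Y_n$ are independent and uniformly small. Their total variance tends to $(1-\lambda)\sigma^2$ under both laws. Their total mean is zero under $P$. Under $Q$ it equals $\theta\sqrt{\tau/n}\,P_2\mathbb E[\varphi^2\mid X_i]$, which tends to $\lambda x'$. The conditional central limit theorem shows that $Y_n$ is asymptotically normal and asymptotically independent of $(u_n,Z_n)$.

**Step 3: testing in the limit.** Take a subsequence attaining the limsup in (8), along which $(u_n,Z_n)$ converges under $P$ in $[-\infty,\infty]\times\mathbb R$. Let $\mathsf P$ and $\mathsf Q$ be the limit laws of $(u_n,Z_n,Y_n)$, with coordinates $(u,Z,Y)$. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the $\mathsf Q$-law of $(u,Z)$ exists and has density $e^{\theta Z-\theta^2\sigma^2/2}$ with respect to its $\mathsf P$-law. Validity under $Q$ and the portmanteau theorem give $\mathsf Q\{Y>u\}\le\beta$.

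Let $\mathsf P'$ be the law of $(u,Z,Y+x')$ under $\mathsf P$. Under $\mathsf P'$ and $\mathsf Q$, the last coordinate is independent of the others and normal with variance $(1-\lambda)\sigma^2$. Its means are $x'$ and $\lambda x'$, respectively. For $\lambda=1$ both laws are the same point mass. Therefore, under $\mathsf Q$, the variable $\log(d\mathsf P'/d\mathsf Q)$ is $\mathcal N(-v/2,v)$ with

$$v=\theta^2\sigma^2+(1-\lambda)x'^2/\sigma^2=x'^2/\sigma^2.$$

The Neyman–Pearson lemma gives $\mathsf P'\{Y>u\}\le\Phi(x'/\sigma-z_\beta)$. The limsup in (8) is at most $\mathsf P\{u-Y\le x\}\le\mathsf P'\{Y>u\}$. Let $x'\downarrow x$.

**Step 4: arbitrary thresholds when $U'\equiv\alpha$.** Let $T'$ be $T$ clipped to $[t_-,t_+]$. Under $Q$, contiguity and (5) give ${\rm FCP}(t_+)\le\Gamma(t_+)+\Xi\le\alpha$ with probability tending to one. Monotonicity of the FCP then gives $\Pr_Q\{{\rm FCP}(T')>\alpha\}\le\beta+o(1)$, which is all that Step 3 uses.

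Under $P$, (13) gives ${\rm FCP}(t_-)>\alpha$ whp. So clipping decreases the probability in (8) by at most $o(1)$, and the bound for $T'$ implies the bound for $T$. ∎

### A.6 The earlier certificates

*Proof of Proposition 4.7.* Average (18) over the subset $J'$ in (14), exchanging $P_1$ and $P_c$ as in Lemma A.4. Since $\mathbb E_{J'}P_c\widehat A(J'_{r_i}/N)=P_N\widehat A(R_i/N)$, uniformly on $\mathcal T\times\mathcal J$,

$$1-G(t)+P_N\widehat A(R_i/N)\simeq\Psi(t)+P_1\widehat A(V_i)\simeq P_1[\chi_i(t,j_i)+\widehat A(j_i/N)].\tag{21}$$

Take $\mathbf j=\mathbf R$. We have $(P_N-P_1)\widehat A(R_i/N)\simeq(P_2-P_1)a(R_i)$, and the last term of (11) is $\simeq0$. Thus

$${\rm FCP}(t)-\{1-G(t)\}\simeq(P_2-P_1)[\chi_i(\hat t,R_i)+a(R_i)].\tag{22}$$

The argument for (16), with $b$ omitted, shows that $\sqrt\tau$ times the right side converges to $\mathcal N(0,\sigma_D^2)$. By (21) and the increment bound for $\Psi$, $G(T_D)\simeq q$. This proves the first claim.

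For RA, lowering $t$ by $y$ moves each endpoint inward by $y$. So (19) and (21) give

$$G(t)-G(t-y)\simeq fy\qquad\text{for }t,t-y\in\mathcal T,\ |y|\le C\varepsilon.\tag{23}$$

(a) It suffices to consider subsequences on which $\sqrt\tau d_0/N$ diverges or stays bounded. In the first case, (23) and monotonicity give $\sqrt\tau\{1-G(T_D-d_0/N)-\alpha\}\to\infty$.

In the second case, recall that $J_r-r$ is binomial with $m$ trials and a ${\rm Beta}(r,n+1-r)$ success probability. For $r/n\in[1/4,3/4]$ it is asymptotically normal, with standard deviation of order $N/\sqrt\tau$ because $\lambda>0$. Each such $K_r$ therefore has mass bounded away from zero outside every interval of length $2d_0$. The defect is then bounded away from zero for every realization, and so is $\kappa$. In both cases the claim follows from ${\rm FCP}(T_D)=\alpha+O_P(\tau^{-1/2})$.

(b) Put $y=c_0m/(N\sqrt\tau)-2/N$. Whp the envelope is not truncated for items with $V_i\notin I_1\cup I_M$. For those items, its largest score exceeds $t$ whenever $\chi_i(t-y,\bar r_i)=1$. For the other items use $\chi_i(t,\bar r_i)$, which by (19) loses only $O(\varepsilon/M)+o(\nu^{-1/2})$.

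The vector $(\bar r_i)$ lies in $\mathcal J$, and $P_1\widehat A(\bar r_i/N)\simeq P_N\widehat A(R_i/N)$ by comparison of Riemann sums. Equations (21) and (23) now give $U_{\rm env}(t)\ge1-G(t)+fy-o(\nu^{-1/2})$ whp. Subtract ${\rm FCP}(t)$ and use (22). ∎

### A.7 Second-order marginal validity

*Proof of Theorem 4.6.* We may take $n$ large, so that $q<1$. In this proof $\varepsilon=\sqrt{\log n/n}$ and $y=4\varepsilon^2$, and no constant depends on $m$.

Label the items by predicted rank. Given the sorted values $W_{(i)}$, the $V_i$ are independent with densities $g(W_{(i)},\cdot)$ and CDFs $F_i$. Attach to each item $l$ an independent uniform $n$-subset $J^{(l)}$. MDCR uses the empirical CDF of the auxiliary scores $s_l(J^{(l)}_{r_l})$, and DCR uses its expectation over these subsets. Let $T(q')$ be the $q'$-quantile of the CDF in question.

**Step 1: replacing one calibration item.** Every gap of a uniform subset, including the gap from zero, has the law of $J_1$. Also $\Pr(J_1>l)\le(1-l/N)^n$ for integers $0\le l\le N$. So all gaps are at most $yN$ with probability at least $1-n^{-2}$.

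Replacing one calibration item changes every other relative rank by at most one. The old and new CDFs therefore each dominate the other after a horizontal shift $y$ and a vertical shift $2/n$. For DCR this always holds, and for MDCR it holds outside probability $1/n$. The new quantile $\widetilde T$ then satisfies

$$T(q'-2/n)-y\le\widetilde T(q')\le T(q'+2/n)+y.\tag{24}$$

**Step 2: a fresh item in two roles.** Draw a uniform $i\in[N]$, a fresh $V^*\sim F_i$, and a fresh subset $J^*$ with $J_0^*=0$. From the original data define

$$H_1(v)=\frac{\#\{l:V_l\le v\}}N,\qquad H_2(v)=\frac{J^*_{\#\{l\in\mathcal I_c:V_l\le v\}}}N,$$

$$\Pi_k(q',y')=\Pr\{|H_k(V^*)-i/N|\le T(q')+y'\},\qquad k=1,2.$$

Replace $(V_i,J^{(i)})$ by $(V^*,J^*)$. If $i$ is a calibration item, swap its designation with that of a uniform test item. The result has the law of the data together with a uniform test item. That item's true score is within $1/N$ of $|H_1(V^*)-i/N|$. By (24),

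$$\Pi_1(q-2/n,-2y)-O(1/n)\le1-\mathbb E\,{\rm FCP}(T(q))\le\Pi_1(q+2/n,2y)+O(1/n).\tag{25}$$

Alternatively, make the same replacement and, if $i$ is a test item, swap it with a uniform calibration item. This produces the data together with a uniform calibration item. By the definition of a quantile, its auxiliary score $Z$ satisfies

$$\Pr\{Z<\widetilde T(q')\}\le q'\le\Pr\{Z\le\widetilde T(q')\}.$$

Outside probability $n^{-2}$, $Z$ is within $y$ of $|H_2(V^*)-i/N|$. By (24) again,

$$\Pi_2(q',2y)\ge q'-O(1/n),\qquad \Pi_2(q',-3y)\le q'+O(1/n).\tag{26}$$

It remains to show that, for $q'=q\pm2/n$ and $|y_1|,|y_2|\le3y$,

$$\Pi_1(q',y_1)-\Pi_2(q',y_2)=O(\varepsilon^{1+\gamma}).\tag{27}$$

**Step 3: linearization.** With probability $1-O(1/n)$,

$$\sup_{v\in[0,1]}|H_k(v)-v|\le C\varepsilon,\qquad \max_i|W_{(i)}-i/N|\le C\varepsilon,\qquad |T(q')-t_\alpha|\le C\varepsilon.$$

The first two bounds follow from DKW, after generating each subset by iid uniforms. For the third, each auxiliary score is within $C\varepsilon$ of $|W_{(l)}-V_l|$ outside probability $O(n^{-2})$. The calibration CDF of these differences is within $C\varepsilon$ of $1-\pi$, and (R2) applies.

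Define $\Delta_k(v)=\sup\{v'\in[0,1]:H_k(v')\le v\}-v$ for $v\in[0,1]$, and $\Delta_k(v)=0$ elsewhere. Conditionally on everything but $V^*$,

$$\Pr\{H_k(V^*)\le v\}=F_i(v+\Delta_k(v)).$$

Let $x$ be $T(q')+y_k$ rounded down to a multiple of $1/N$. On the event above, for $v=i/N+x$,

$$F_i(v+\Delta_k(v))=F_i(v)+g(v-t_\alpha,v)\Delta_k(v)+O\big(\varepsilon\,{\rm osc}_{C\varepsilon}\,g(i/N,i/N+t_\alpha)\big).$$

Average over $i$. By (9), with the radius enlarged by $1/N$, the remainder averages to $O(\varepsilon^{1+\gamma})$. The middle term vanishes unless $v\in[t_\alpha,1]$. As $i$ varies, $v$ visits all but $O(N\varepsilon)$ lattice points of that interval. Its average is therefore

$$\frac1N\sum_{l=0}^Ng(l/N-t_\alpha,l/N)\,\Delta_k(l/N)+O(\varepsilon^2).\tag{28}$$

The sum in (28) has deterministic bounded weights and no longer involves the threshold.

The variable $l/N+\Delta_1(l/N)$ is the $(l+1)$th order statistic of $N$ uniforms, with the $(N+1)$th defined as one. Its mean is $(l+1)/(N+1)$. Similarly, $l/N+\Delta_2(l/N)$ is the $(l^*+1)$th order statistic of the $n$ calibration values. Here $l^*=\#\{r\ge1:J_r^*\le l\}$ is independent of those values and has mean $nl/N$. In both cases $\mathbb E\Delta_k(l/N)=O(1/n)$. The sum in (28) is bounded, so its expectation over the event above is $O(1/n)$.

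The lower endpoint $v=i/N-x-1/N$ is treated in the same way, with weight $g(v+t_\alpha,v)$. The remaining leading term is

$$\frac1N\sum_i\{F_i(i/N+x)-F_i(i/N-x-1/N)\}.$$

It is Lipschitz in $x$ near $t_\alpha$, so its values for $k=1$ and $k=2$ differ by $O(y)$. This proves (27). Combining (25)–(27) with $|q-(1-\alpha)|\le1/(n+1)$ proves the theorem. ∎

## B Regular laws and the Gaussian example

**Gaussian mechanism.** Put $\varrho=(1+\sigma_0^2)^{-1/2}$, $x=\Phi^{-1}(w)$, and $y=\Phi^{-1}(v)$. The percentile pair has density

$$g(w,v)=(1-\varrho^2)^{-1/2}\exp\Big\{-\frac{\varrho^2x^2-2\varrho xy+\varrho^2y^2}{2(1-\varrho^2)}\Big\}.$$

Fix $t_0>0$. If $v-w\ge t_0$, then $x\le C$ and $y\ge-C$, so $xy\le C(|x|+|y|)$. The case $w-v\ge t_0$ is symmetric. On these regions, $g$ and its derivatives in $(x,y)$ are therefore at most $Ce^{-c(x^2+y^2)}$ in absolute value, for some $c\in(0,1/2)$. It follows that $|W-V|$ has a positive continuous density on $(0,1)$, which gives (R2).

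Write $\delta(w)=\min(w,1-w)$, so that $\delta(w)\le e^{-x^2/2}$. The chain rule gives, on the same regions,

$$|\nabla g(w,v)|\le C\{\delta(w)^{2c-1}+\delta(v)^{2c-1}\}.$$

This bound is integrable along the lines $v=w\pm t_\alpha$. Points of these lines with both coordinates at least $2\rho$ from $\{0,1\}$ thus contribute $O(\rho)$ to (9). The other points have measure $O(\rho)$, and $g$ is bounded near them. Hence $\gamma=1$.

**Value scores.** Let $X$ have support $[x_0,x_1]$, CDF $F$, and pooled empirical CDF $F_N$. Put $k_0(x)=(x-x_1)_+-(x_0-x)_+$. The VA sets have endpoints

$$e_i^+(t)=F_N(X_i+t)+k_0(X_i+t),\qquad e_i^-(t)=F_N((X_i-t)-)+\tfrac1N+k_0(X_i-t).$$

The term $k_0$ moves an endpoint only when that side already excludes no rank. Take $e^\pm(x,t)=(F+k_0)(x\pm t)$. The first bound in (R1) follows from DKW. The second follows from the one-sample form of Lemma A.1 at sample size $N$, since every interval $I$ then has empirical mass at most $2\Pr(X\in I)+C\log N/N$.

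The map $F+k_0$ is bi-Lipschitz, so $e^\pm(X)$ have bounded densities. Also $\omega_\rho(X)\le C\rho$ unless an endpoint is within $\rho$ of $\{0,1\}$. This gives (R3) with $\gamma=1$. Finally, $\pi$ decreases continuously from one to zero on $[0,x_1-x_0]$. The positive density bounds keep its slope locally away from zero in the interior, which gives (R2).

**Stratified ranker.** Here $g$ equals $H$ on the diagonal squares and zero elsewhere, so (9) holds with $\gamma=1$. We have $\pi(t)=(1-Ht)^2$ on $[0,1/H]$, whence $Ht_\alpha=1-\sqrt\alpha$ and $f=2H\sqrt\alpha$. If $v'$ is the offset of $v$ within its stratum, then

$$\bar\psi(v):=\mathbb E[\psi\mid V=v]=H\{(v'-t_\alpha)_++(1/H-v'-t_\alpha)_+\}.$$

This function is continuous across strata. Differentiation shows that $A=-\bar\psi$ up to a constant. For $\alpha\le1/4$ the two positive parts have disjoint supports, so $\vartheta:={\rm Var}\,\bar\psi(V)=\frac23\alpha^{3/2}-\alpha^2$.

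Within a stratum, $W$ and $V$ are independent. Thus $\psi-\alpha$ is the orthogonal sum of $\bar\psi(W)-\alpha$, $\bar\psi(V)-\alpha$, and a residual of variance $\alpha(1-\alpha)-2\vartheta$. Definition (6) removes the first component and multiplies the second by $1-\lambda$. This gives (10).
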